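\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\mP}[1]{\mathbb{P}\left\{#1\right\}}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Stability in Multi-user Networks: \\ A Counting Proof of Convergence for CSM-MAB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who share channels of unknown quality can search for a stable allocation by swapping channels according to their bandit indices. Avner and Mannor proposed such an algorithm, CSM-MAB. Their main theorem states that in every slot after a time $T(\delta)$, logarithmic in $1/\delta$, the system is in a stable marriage configuration with probability at least $1-\delta$.
This statement cannot be proved at full strength: we show that the logarithmic rate is false, and that $T(\delta)$ need not exist when rewards are deterministic.
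We give a short proof of a corrected theorem for the same algorithm. A finite $T(\delta)$ exists for every $\delta>0$ whenever no reward is deterministic. For arbitrary rewards, only $O(\log T)$ of the first $T$ slots are unstable, with the dependence on the numbers of users and channels that was originally claimed. Both conclusions are derived from one count of channel switches.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a network without a controller, each user must learn which channels suit her while keeping out of the way of the others. When users value the channels differently and can exchange little information, a natural aim is an allocation in which no two of them wish to trade.

Learning interferes with this aim. A user who keeps testing her estimates will now and then leave a good allocation, so an analysis has to account for departures from stability at arbitrarily late times.

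\subsection{Stable channel allocation}
Avner and Mannor introduced the Coordinated Stable Marriage Multi-Armed Bandit (CSM-MAB) algorithm in \cite{AM15}, where they state that the probability of stability at time $t$ tends to one. Theorem~1 of \cite{AM18}, the subject of this paper, adds the rate $T(\delta)=O(\log(1/\delta),N,K^2)$ for $N$ users and $K$ channels. Darak and Hanawal \cite{DH18} adapt the argument to a different signalling protocol. We know of no other proof.

These analyses rest on the assertion that a change in a certain potential at a late time $t$ is a decrease with probability at least $1-2t^{-4}$ \cite[Lemma~1]{AM18}. Its proof infers from a user's total number of samples that every channel has been sampled often. This inference is not valid for CSM-MAB, and Section~\ref{ssec:rate} shows that the assertion fails.

\subsection{Multi-armed bandits}
CSM-MAB ranks channels by the Upper Confidence Bound (UCB) index of Auer, Cesa-Bianchi and Fischer \cite{ACF02}. We use their basic observation that a well-sampled arm is unlikely to outrank a better one.

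Single-user UCB is known to return to inferior arms infinitely often. Boone \cite{Boone23} studies these returns, and Liu et al.\ \cite{LLWY24} note that they rule out uniform last-iterate guarantees. It is also known that an unlucky start can mislead UCB for a long time; see Fan and Glynn \cite{FG21}. Our first and third counterexamples carry these two phenomena over to CSM-MAB.

\subsection{Matching markets}
The work closest to our counting argument is that of Liu, Ruan, Mania and Jordan \cite{LRMJ21}. For another UCB-based algorithm, in two-sided markets, they bound the expected number of unstable rounds by $O(\log^2T)$, treating ranking errors and slow progress separately. We make a similar separation. A count of unstable rounds does not by itself control a prescribed round, so we add a step that does.

\subsection{Our contribution}
The theorem of \cite{AM18} is false as stated, and we prove a corrected version. Specifically, we provide:
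\begin{itemize}
\item A proof that $T(\delta)$ is finite for every $\delta>0$, provided that no reward is deterministic.
\item An explicit logarithmic bound on the number of unstable slots, for arbitrary rewards.
\item Counterexamples showing that the proviso cannot simply be dropped, and that the rate $\log(1/\delta)$ fails even for the first visit to a stable configuration.
\end{itemize}

The idea is to count the periods in which some user is still learning her channel or some switch is possible. They are too few to fill a window ending at time $t$. Once the system comes to rest inside the window, it stays at rest until $t$ unless two indices are nearly tied. The count replaces the monotonicity lemma, the two-state chain and the tail inversion of \cite{AM18}. The exclusion of near ties concerns a single sum of i.i.d.\ variables and does not involve the algorithm.

Sections~\ref{sec:model} and~\ref{sec:alg} fix the model and the algorithm. Section~\ref{sec:analysis} proves the theorem, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:discussion} discusses what remains open. The lemmas are proved in the appendix.

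\section{Model and Formulation}\label{sec:model}
We work in the setting of \cite{AM18}.

\subsection{System and users}
Time is slotted, and $N$ users share $K\geq\max\{N,2\}$ channels. The samples that user $n$ obtains from channel $k$ are i.i.d.\ in $[0,1]$ with mean $\mu_{n,k}$, independently over pairs $(n,k)$. We assume that
\begin{equation*}
\Delta\triangleq\min_n\min_{j\neq k}|\mu_{n,j}-\mu_{n,k}|>0 .
\end{equation*}
The same assumption is needed in \cite{AM18}, whose $T(\delta)$ contains the term $t_{\min}=(32K/\Delta^2)^2$.

\subsection{Performance measures}
A \emph{configuration} lists the channel $a_n$ held by each user $n$. It is \emph{orthogonal} if these channels are distinct.

\begin{definition}
A configuration is a Stable Marriage Configuration (SMC) if no users $n,n'$ satisfy both
\begin{equation*}
\mu_{n,a_n}<\mu_{n,a_{n'}}\quad\text{and}\quad \mu_{n',a_{n'}}\leq\mu_{n',a_n}.
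\end{equation*}
\end{definition}

A slot is \emph{unstable} if its configuration is not an orthogonal SMC. Let $Q(t)$ be the probability that slot $t$ is unstable.

\subsection{Goal}
Theorem~1 of \cite{AM18} makes two claims. The first is that for each $\delta>0$ there is a finite $T(\delta)$ with $Q(t)\leq\delta$ for all $t>T(\delta)$; in other words, $Q(t)\to0$. The second is that $T(\delta)$ is logarithmic in $1/\delta$, linear in $N$ and quadratic in $K$. We aim to prove the first under a mild condition and to find a valid replacement for the second.

\section{CSM-MAB algorithm}\label{sec:alg}
\subsection{Algorithm outline}
A start-up phase places the users on distinct channels and records no samples. Time is then divided into super-frames of $2K$ slots, which we call \emph{frames}. Two slots of a frame serve to choose an initiator, and the rest form $K-1$ mini-frames.

In a frame that starts at slot $\tau$, user $n$ uses the indices
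\begin{equation*}
I_{n,k}=\hat\mu_{n,k}(s_{n,k})+\sqrt{\frac{2\ln\tau}{s_{n,k}}}.
\end{equation*}
Here $s_{n,k}$ is the number of samples she has from channel $k$ when the frame starts, and $\hat\mu_{n,k}(s)$ is the average of the first $s$ samples. An unsampled channel has index $+\infty$.

\subsection{Coordination protocol}
Fix $\e\in(0,1/2]$; the choice in \cite{AM18} is $\e=1/K$. The signalling scheme implements the following rules in each frame.
\begin{enumerate}
\item Every user tosses a coin that shows heads with probability $\e$. She raises a flag if it shows heads and some channel has a larger index than her own. If exactly one flag is raised, its owner is the \emph{initiator}.
\item The initiator $n$ tries the channels $k$ with $I_{n,k}>I_{n,a_n}$ in decreasing order of index. She takes the first one that is vacant or is held by a user $n'$ with $I_{n',a_n}\geq I_{n',k}$. In the latter case the two swap. We call either outcome a \emph{move}. A frame contains at most one move.
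\item A user samples only the channel she holds, at most once per slot. If there is no initiator, everyone records a fixed number $b\geq 2K-2$ of samples. Two users who negotiate in a mini-frame record nothing in it.
\end{enumerate}

A move is \emph{available} in a frame if some user would make one were she the initiator. In that case a move occurs with conditional probability at least
\begin{equation*}
p\triangleq\e(1-\e)^{N-1},
\end{equation*}
the probability that only her coin shows heads. Also, every frame lacks an initiator with conditional probability at least $1/2$. Indeed, if $\ell$ users are eligible to raise a flag, the number of flags is odd with probability $(1-(1-2\e)^\ell)/2\leq1/2$.

\section{Analysis of CSM-MAB}\label{sec:analysis}
\begin{thm}\label{thm:main}
Suppose that all users run CSM-MAB.
\begin{enumerate}
\item[(a)] If no reward distribution is a point mass, then for every $\delta>0$ there is a finite $T(\delta)$ such that, in each slot $t>T(\delta)$, the system is in an orthogonal SMC with probability at least $1-\delta$.
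\item[(b)] Let the reward distributions be arbitrary, $\delta\in(0,1)$ and $T\geq3NK/\delta$. With probability at least $1-\delta$, the number of unstable slots in $[\sqrt T,T]$ after start-up is at most
\begin{equation*}
\frac{254\,NK^2\ln T}{p\,\Delta^2}.
\end{equation*}
Almost surely, only $O(\ln T)$ of the first $T$ slots are unstable.
\end{enumerate}
\end{thm}

Part (a) covers Bernoulli rewards with means in $(0,1)$, as in the experiments of \cite{AM18}. The factor $NK^2/p$ in part (b) also appears in the explicit bound \cite[Eq.~(9)]{AM18}. For $\e=1/K$ we have $p\geq1/(eK)$.

\subsection{Orthogonality}
As in \cite{AM18}, the start-up phase runs the communication-free learning (CFL) algorithm until the configuration is orthogonal. For $N\leq K$ this takes an almost surely finite time \cite[Theorem~1]{Leith12}. Moves preserve orthogonality.

We condition on the start-up phase from now on. The bound in (b) does not depend on its outcome, and (a) follows from the conditional statement by bounded convergence.

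\subsection{Stability and settled frames}
We draw all rewards in advance, as a \emph{table} with one infinite row for each pair $(n,k)$; this device is standard \cite[Sec.~4.6]{LS20}. Once the table is fixed, only the coins are random.

Fix a real $t\geq3$ and an accuracy $\eta\in(0,\Delta]$, and put
\begin{equation*}
L=\ln t,\qquad S=9L/\eta^2 .
\end{equation*}
The table is \emph{good} if $|\hat\mu_{n,k}(s)-\mu_{n,k}|\leq\sqrt{L/s}$ for all $n,k$ and $1\leq s\leq t$. By Hoeffding's inequality each of these conditions fails with probability at most $2t^{-2}$, so
\begin{equation}\label{eq:good}
\mP{\text{the table is not good}}\leq 2NK/t .
\end{equation}

User $n$ \emph{knows} channel $k$ if $s_{n,k}\geq S$. In a frame starting at $\tau\in[\sqrt t,t]$ we have $L\leq2\ln\tau\leq2L$. For a good table this gives
\begin{equation}\label{eq:index}
\begin{aligned}
I_{n,k}&\geq\mu_{n,k} &&\text{for all } n,k,\\
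I_{n,k}&<\mu_{n,k}+\eta &&\text{if $n$ knows $k$}.
\end{aligned}
\end{equation}
Since $\eta\leq\Delta$, a known channel ranks below every better one:
\begin{equation}\label{eq:key}
n\text{ knows }j\text{ and }\mu_{n,k}>\mu_{n,j}\ \Longrightarrow\ I_{n,k}>I_{n,j}.
\end{equation}

\begin{definition}
A frame is \emph{settled} if, at its start, every user knows the channel she holds and no move is available.
\end{definition}

For a good table, a settled frame starting in $[\sqrt t,t]$ has no unstable slots. Indeed, two users violating the SMC condition would both gain strictly by swapping, because $\Delta>0$. By \eqref{eq:key}, a move would then be available.

Our first lemma says that few frames are unsettled. The reason is that, by \eqref{eq:key}, every switch to a known channel is a true improvement, and a user can improve at most $K-1$ times in a row. The latter fact also underlies the potential of \cite{AM18}.

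\begin{lem}\label{lem:count}
Fix a good table. With probability at least $1-(N+1)/t$, at most $14NKS/p$ of the frames starting in $[\sqrt t,t]$ are unsettled.
\end{lem}

The other two lemmas are needed only for part (a). In both, $t\geq\max\{e^2,\Delta^{-4}\}$ and $\eta=t^{-1/4}$. Let
\begin{equation*}
U_{n,k}(s)=\hat\mu_{n,k}(s)+\sqrt{2L/s}
\end{equation*}
be the index that $s$ samples would produce at time $t$. The table has a \emph{near tie} if $|U_{n,k}(s)-\mu_{n,j}|\leq2\eta$ for some $n$, some $j\neq k$ and some $1\leq s\leq t$.

\begin{lem}\label{lem:stay}
Fix a good table with no near tie. If a frame starting in $[te^{-\eta},t]$ is settled, then so is every later frame starting in this interval.
\end{lem}

\begin{lem}\label{lem:tie}
If no reward distribution is a point mass, the probability that the table is good and has a near tie tends to zero as $t\to\infty$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}
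By \eqref{eq:good} and $N+1\leq NK$, with probability at least $1-3NK/t$ the table is good and the bound of Lemma~\ref{lem:count} holds. We use this fact with two values of $\eta$.

\subsubsection{Part (a)}
Take $\eta=t^{-1/4}$. For large $t$, at least $t^{3/4}/(4K)$ frames start in $[te^{-\eta},t]$, whereas the bound of Lemma~\ref{lem:count} is $O(t^{1/2}\ln t)$. So one of these frames is settled. If there is no near tie, Lemma~\ref{lem:stay} shows that the frame containing slot $t$ is settled too. Hence, for large $t$,
\begin{equation}\label{eq:Q}
Q(t)\leq\frac{3NK}{t}+\mP{\text{good table with a near tie}},
\end{equation}
which tends to zero by Lemma~\ref{lem:tie}.

\subsubsection{Part (b)}
Take $t=T$ and $\eta=\Delta$. At most one frame meets $[\sqrt T,T]$ without starting there. The number of unstable slots in question is therefore at most
\begin{equation*}
2K\left(\frac{126\,NK\ln T}{p\Delta^2}+1\right)\leq\frac{254\,NK^2\ln T}{p\Delta^2},
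\end{equation*}
except with probability $3NK/T\leq\delta$. For the last assertion apply this to $T_i=2^{2^i}$, for which $\sqrt{T_i}=T_{i-1}$. By the Borel--Cantelli lemma the bound almost surely holds for all large $i$, and the sum of $\ln T_i$ over all $i$ with $T_{i-1}\leq T$ is at most $4\ln T$. \hfill\IEEEQED

\section{Counterexamples}\label{sec:examples}
The following examples account for the differences between Theorem~\ref{thm:main} and the statement in \cite{AM18}. They play no part in the proof above.

\begin{prop}\label{prop:false}
For every $\e\in(0,1/2]$ the following hold.
\begin{enumerate}
\item[(i)] Let $N=K=2$, $\mu_{1,1}>\mu_{1,2}$ and $\mu_{2,2}>\mu_{2,1}$. Then $\sum_tQ(t)=\infty$, whatever the reward distributions.
\item[(ii)] If, moreover, user $n$ always receives $1$ on channel $n$ and $0$ on the other channel, then $\limsup_tQ(t)>0$.
\item[(iii)] There are a system with $N=K=3$ and non-constant Bernoulli rewards, and a constant $C$, such that for all $t\geq2$, with probability at least $t^{-C}$, no SMC is visited between start-up and slot $t$.
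\end{enumerate}
\end{prop}

A bound $T(\delta)=O(\delta^{-\gamma})$ with $0<\gamma<1$ would make $Q(t)=O(t^{-1/\gamma})$ summable. So (i) excludes every such bound, and in particular the logarithmic one. By (ii), $T(\delta)$ need not exist. By (iii), the logarithmic rate also fails if $T(\delta)$ is read as a bound on the time of the first visit to an SMC.

In (i) and (ii) we call the configuration $(1,2)$ \emph{straight} and $(2,1)$ \emph{crossed}. Only the former is an SMC. A frame is \emph{single} if exactly one coin shows heads, which has probability $\rho=2\e(1-\e)$.

\subsection{Failure of the logarithmic rate}\label{ssec:rate}
\begin{IEEEproof}[Proof of (i)]
Almost surely, frames without heads have positive density and infinitely many frames are single. Suppose that such a run is straight from some time on. Each user's count for her better channel grows linearly, so its index stays bounded. Her other count is frozen, so that index tends to infinity. Eventually both users wish to swap in every frame, and the next single frame produces a swap, a contradiction. Thus infinitely many slots are unstable almost surely, and $\sum_tQ(t)=\infty$ by the Borel--Cantelli lemma.
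\end{IEEEproof}

By Theorem~\ref{thm:main}(b) this system does not stay crossed forever either. It therefore passes from straight to crossed infinitely often, raising the potential of \cite{AM18} each time. Lemma~1 of \cite{AM18} would allow only finitely many such increases.

\subsection{Deterministic rewards}
\begin{IEEEproof}[Proof of (ii)]
It suffices to argue conditionally on one start-up outcome of positive probability. Let frame $m$ start at slot $\tau_m$. Let $x_m$ and $y_m$ count the earlier frames without an initiator that were straight and crossed, respectively. Frames with an initiator yield no samples, since both users negotiate in the only mini-frame. So each user has $bx_m$ samples of her better channel and $by_m$ of her worse one. Put
\begin{equation*}
G_m=\sqrt{\frac{b}{2\ln\tau_m}}+\frac1{\sqrt{x_m}},\quad
g_m=\sqrt{\frac{b}{2\ln\tau_m}}+\frac1{\sqrt m}.
\end{equation*}
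Both users rank their worse channel first if $y_m^{-1/2}>G_m$, and their better channel first if $y_m^{-1/2}<G_m$. In particular, every initiator obtains a swap.

The deterministic sequence $g_m$ decreases to zero, and $G_m>g_m$. Every frame before $m$ that is not counted by $x_m$ starts crossed or is followed by a frame that does. Theorem~\ref{thm:main}(b) thus gives $m-x_m=O(\ln m)$ almost surely, so $G_m-g_m=O(m^{-3/2}\ln m)$. As $g_{m-1}-g_m$ has order $1/(m\ln^{3/2}m)$,
\begin{equation}\label{eq:G}
\mP{G_m\leq g_{m-1}}\to1 .
\end{equation}

For a large integer $j$, let $M$ be the first $m$ with $g_m<j^{-1/2}$. Let $\sigma$ be the first $m$ with $y_m=j$, or $M$ if that is smaller. Whether $\sigma=m$ is decided before the coins of frame $m$ are tossed. Hence, by \eqref{eq:G}, with probability $\rho^2-o(1)$ frames $\sigma$ and $M+1$ are both single and $G_{M+1}\leq g_M$. Assume this event.

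We claim that $y_M\leq j$. This is clear if $\sigma=M$. Otherwise frame $\sigma$ starts crossed, and $j^{-1/2}\leq g_m<G_m$ for all $m<M$. The users therefore swap in frame $\sigma$ and stay straight until frame $M$ starts, so $y_M=j$.

If frames $M$ and $M+1$ both start straight, then
\begin{equation*}
y_{M+1}^{-1/2}\geq j^{-1/2}>g_M\geq G_{M+1},
\end{equation*}
and the users swap in frame $M+1$. So one of the frames $M,M+1,M+2$ starts crossed. The number $M$ is deterministic and tends to infinity with $j$. The conditional value of $\limsup_tQ(t)$ is thus at least $\rho^2/3$.
\end{IEEEproof}

\subsection{The first visit to a stable configuration}
\begin{IEEEproof}[Proof of (iii)]
Take Bernoulli rewards with means
\begin{equation*}
(\mu_{n,k})=\frac14\begin{pmatrix}3&2&1\\1&3&2\\1&2&3\end{pmatrix}.
\end{equation*}
The only orthogonal SMC is $(1,2,3)$. Start-up depends only on collisions, so we may label the channels so that it ends in $(1,3,2)$ with positive probability. Let $r=\lceil32\ln t\rceil$, and consider this outcome together with three independent events:
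\begin{itemize}
\item No coin shows heads in the first $r$ frames, and only that of user 1 does in frame $r+1$.
\item The first $6(r+1)$ entries of row $(1,1)$ are zero.
\item All running averages of rows $(1,2)$ and $(1,3)$ exceed $1/8$.
\end{itemize}
The first two have probability $e^{-O(r)}$. The third has a fixed positive probability, because a random walk with positive drift stays positive with positive probability. The joint probability is thus at least $t^{-C}$.

On these events user 1 leaves channel 1 in frame $r+1$, since she and her partner both give infinite index to each other's channel. She then has at least $4r$ samples of channel 1, all zero. Until slot $t$ its index is at most $\sqrt{2\ln t/(4r)}\leq1/8$, below her other indices. So she neither requests nor accepts it, and $(1,2,3)$ is not visited.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
CSM-MAB may leave stable configurations infinitely often. Its departures occupy logarithmically many slots in total, and noise in the rewards prevents them from concentrating on any prescribed slot. The proof gives slightly more than an SMC: by \eqref{eq:key}, in a settled frame no user prefers a vacant channel either.

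We have not determined the true order of $T(\delta)$. If the rewards have bounded densities, each probability in \eqref{eq:sum} below is $O(t^{-1/4}\ln t)$. Summing over all $O(\ln t)$ values of $s$ in \eqref{eq:curve} and using \eqref{eq:Q} gives $Q(t)=O(t^{-1/4}\ln^2t)$, given the start-up phase. In this case $T(\delta)$ is at most polynomial in $1/\delta$, and by Proposition~\ref{prop:false}(i) no general bound can have an exponent below one. Whether a polynomial bound holds for Bernoulli rewards remains open.

\appendices
\section{Proofs of lemmas from Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:count}}
We consider only frames starting in $[\sqrt t,t]$. Suppose that some of them are designated as trials on the basis of the past, and that each trial succeeds with conditional probability at least $q$. Then, except with probability $1/t$,
\begin{equation}\label{eq:trials}
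\#\text{trials}\leq\frac2q\,(\#\text{successes}+L).
\end{equation}
This is Markov's inequality for $\exp(\frac q2\#\text{trials}-\#\text{successes})$, which is a supermartingale because $1-q+q/e\leq e^{-q/2}$. We apply \eqref{eq:trials} $N+1$ times. To simplify constants, note that $\eta\leq\Delta\leq1/(K-1)$ gives $L\leq S/9$ and $2\leq K\leq2S/9$.

\subsubsection{Frames on unknown channels}
Let $A_n$ count the frames that user $n$ starts on a channel she does not know. With probability at least $1/2$ such a frame has no initiator, and then she gains $b\geq K$ samples of that channel. This can happen at most $\lceil S/K\rceil$ times per channel. By \eqref{eq:trials},
\begin{equation*}
A_n\leq4(S+K+L)\leq 16S/3 .
\end{equation*}

\subsubsection{Switches}
Suppose that user $n$ switches to a channel she does not know. Then the next frame is counted by $A_n$, or the channel becomes known during the current frame, or the current frame is the last. So she makes at most $A_n+K+1$ such switches.

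She never switches to a channel of smaller index, either as initiator or as responder. By \eqref{eq:key}, each of her other switches therefore increases her mean reward, and at most $K-1$ of these occur in a row. In all she makes at most $K(A_n+K+2)\leq6KS$ switches.

\subsubsection{Frames with an available move}
Each such frame produces a move with probability at least $p$, and there are at most $6NKS$ moves. A last use of \eqref{eq:trials} bounds the number of unsettled frames by
\begin{equation*}
\sum_nA_n+\frac2p\,(6NKS+L)\leq\frac{14NKS}{p},
\end{equation*}
where we used $K/p\geq4$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:stay}}
Since $L\geq2$, every $\tau\in[te^{-\eta},t]$ satisfies $\tau\geq\sqrt t$ and
\begin{equation*}
0\leq\sqrt{2L}-\sqrt{2\ln\tau}\leq\ln(t/\tau)\leq\eta .
\end{equation*}
Consider a settled frame and its successor, both starting in this interval. No move occurs in the first. So each user $n$ starts both frames on the same known channel $j$, with the same number $s$ of samples from any given channel $k\neq j$.

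If $s=0$, then $I_{n,k}>I_{n,j}$ in both frames. Otherwise, in both frames $I_{n,k}$ is within $\eta$ of $U_{n,k}(s)$, and $I_{n,j}$ is within $\eta$ of $\mu_{n,j}$ by \eqref{eq:index}. As there is no near tie, $I_{n,k}-I_{n,j}$ has the sign of $U_{n,k}(s)-\mu_{n,j}$ in both. These signs and the configuration determine whether a move is available. Hence the successor is settled, and the lemma follows by induction. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:tie}}
It suffices to treat one user $n$ and one pair $j\neq k$. Write $\mu=\mu_{n,k}$ and $d=\mu_{n,j}-\mu\neq0$, and let $R_s$ be the sum of the first $s$ entries of row $(n,k)$. Constants may depend on the reward distributions, and $t$ is large.

For a good table, $U_{n,k}(s)-\mu$ lies between $0.4\sqrt{L/s}$ and $3\sqrt{L/s}$. Since $\eta\to0$, a near tie requires $d>0$ and
\begin{equation}\label{eq:curve}
cL\leq s\leq CL,\qquad |R_s-f(s)|\leq h,
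\end{equation}
where $c,C>0$ are constants and
\begin{equation*}
f(s)=(\mu+d)s-\sqrt{2Ls},\qquad h=2CLe^{-L/4}.
\end{equation*}

\subsubsection{Restricting the range of $s$}
Put $s_*=2L/d^2$. For $s\geq cL$ and a constant $c'>0$,
\begin{equation*}
|f(s)-\mu s|=\frac{d\sqrt s}{\sqrt s+\sqrt{s_*}}\,|s-s_*|\geq c'|s-s_*| .
\end{equation*}
Fix $A>0$. By Kolmogorov's maximal inequality, except with probability $C/A^2$ we have $|R_s-\mu s|\leq A\sqrt L$ for all $s\leq CL$. In that case \eqref{eq:curve} forces $c'|s-s_*|\leq A\sqrt L+h$. Since $A$ is arbitrary, it is enough to prove that
\begin{equation}\label{eq:sum}
\sum_{s\in J}\mP{|R_s-f(s)|\leq h}\to0
\end{equation}
when $J\subset[cL,CL]$ is a deterministic interval of $O(\sqrt L)$ integers.

We use two classical facts about sums of bounded, non-constant i.i.d.\ variables \cite[Secs.~XVI.4--5]{Feller71}. Let $F_s$ be the distribution function of $R_s$, standardized to mean zero and variance one, and let $F$ be the standard normal distribution function. The Berry--Esseen theorem gives $F_s(x)=F(x)+O(s^{-1/2})$ uniformly in $x$. If the summands are not supported on a lattice $\alpha+\beta\mathbb Z$, Esseen's expansion gives, for a constant $\kappa$ and uniformly in $x$,
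\begin{equation*}
F_s(x)=F(x)+\kappa(1-x^2)F'(x)\,s^{-1/2}+o(s^{-1/2}).
\end{equation*}
Both approximating functions are Lipschitz, uniformly in $s$.

\subsubsection{Non-lattice rewards}
Since $h\to0$, the expansion shows that the terms of \eqref{eq:sum} are uniformly $o(L^{-1/2})$. There are $O(\sqrt L)$ of them, so \eqref{eq:sum} holds.

\subsubsection{Lattice rewards}
Let the rewards lie in $\alpha+\beta\mathbb Z$, with $\beta>0$. Each term of \eqref{eq:sum} is $O(L^{-1/2})$ by the Berry--Esseen theorem, and it vanishes unless $f(s)-\alpha s$ is within $h$ of $\beta\mathbb Z$. We count such $s$ by the standard convexity argument for lattice points near a curve, which goes back to Jarn\'ik \cite{Jarnik26}; see also \cite{Huxley89}.

Suppose that three such integers $u<v<w$ in $J$ satisfy $w-u\leq L^{1/4}$, and put
\begin{equation*}
D=(w-v)f(u)-(w-u)f(v)+(v-u)f(w).
\end{equation*}
This combination has integer coefficients and vanishes on linear functions, so $D$ is within $2hL^{1/4}$ of $\beta\mathbb Z$. On the other hand, the mean value theorem for divided differences gives
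\begin{equation*}
D=\tfrac12(v-u)(w-v)(w-u)f''(\xi)
\end{equation*}
for some $\xi\in[u,w]$, where $f''(\xi)=\frac14\sqrt{2L}\,\xi^{-3/2}$ has order $1/L$. Thus $D$ lies between positive constant multiples of $1/L$ and $L^{-1/4}$. For large $L$ its distance from $\beta\mathbb Z$ is $D$ itself, which exceeds the exponentially small quantity $2hL^{1/4}$. This is a contradiction.

Every interval of length $L^{1/4}$ therefore contributes at most two nonzero terms to \eqref{eq:sum}. There are $O(L^{1/4})$ such terms in all, and the sum is $O(L^{-1/4})$. \hfill\IEEEQED

\end{document}
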